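# The Hexagonal Packing Maximizes the Growth of Clear Homotopy Classes in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime Global Tensor Motion Planning (GTMP) aims to cover every homotopy class that has a representative of clearance $\delta$ and length at most $L$. We determine the worst-case growth rate of the number of these classes in the plane. For arbitrary obstacles there are at most $48\cdot 8^{L/(\pi\delta)}$. Point obstacles at the centers of the hexagonal disc packing attain this bound up to a factor $O((L/\delta)^2)$. We deduce how far a stronger local planner can reduce the depth of a layered graph. With $N$ samples per layer, some bounded planar problems require $(1-\varepsilon)\,3L/(\pi\delta\log_2N)$ layers for large $L$, whatever the sampler and local planner. For large $N$, a problem-dependent local planner matches this bound to within $1+O(\varepsilon)$ and rounding, on every bounded planar problem.

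## I. Introduction

A planner that returns one path per homotopy class must store every class it promises to cover. There are usually infinitely many classes, so guarantees are restricted to those with a $\delta$-clear representative of length at most $L$. The size of this family limits any method that covers it.

Coumar, Le and Kingston [1] extend GTMP [2], which searches $M$ layers of $N$ samples each, to black-box local planners. Their coverage argument uses the finiteness of this family without bounding its size, and their search takes time proportional to the number of class labels. Their tube lemma requires $M+1>3L/(2\delta)$ for a general local planner. This raises two questions: how many classes can there be, and how many layers can the best local planner save?

We answer both in the Euclidean plane, in terms of
$$H=\frac{3L}{\pi\delta}.$$
No obstacle set admits more than $48\cdot2^H$ classes (Thm. 1). The hexagonal packing, in which a path makes one left-or-right choice per length $\pi\delta/3$, admits $\Omega(2^H/H^2)$ for suitable endpoints (Thm. 2). For large $N$ and $L$, the worst-case number of layers under the best local planner is therefore about $H/\log_2N$ (Thm. 3). Thus no local planner improves the layer count of [1] by more than a factor of order $\log N$ in the worst case.

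The main idea is to code a taut path by an interval centered at its exponentially discounted turning. The interval of a path of length $\ell$ has radius $2^{-3\ell/(\pi\delta)}$. After a small correction on straight pieces, distinct paths with the same first segment and similar lengths receive disjoint intervals. The count follows by adding up interval lengths.

## II. Related Work

Homotopy-aware planners label paths by signatures built from one point in each obstacle [3], and enumerate classes in order of length [4], [5]. Their costs grow with the number of classes returned. Sample-complexity bounds for roadmaps [6] concern a single path.

The growth rate of homotopy classes with length is a form of volume entropy [7]. Covering arguments bound it in terms of the systole on surfaces [8], and related counts bound the entropy of billiards [9]. In our setting, rounding paths to a grid gives $e^{O(L/\delta)}$ classes. The Schwarz lemma gives the explicit exponent $2L/\delta$, since the hyperbolic density of a planar domain is at most $2/\delta$ at $\delta$-clear points. We obtain the optimal exponent, $(3\ln2/\pi)L/\delta\approx0.662\,L/\delta$, and know of no earlier determination of it.

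Our proof borrows three ideas. Counting by disjoint intervals is the argument behind Kraft's inequality and arithmetic coding [10]. Shortest homotopic paths and their funnels are classical [11], [12]. The region between two diverging paths and a disc is a pseudo-triangle, as in the visibility complex [13].

## III. Problem Definition

Let $C_{\mathrm{free}}\subseteq\mathbb R^2$ be open, with complement $C_{\mathrm{coll}}$, and let $q_0,q_g\in C_{\mathrm{free}}$. A path is *$\delta$-clear* if it stays at distance at least $\delta$ from $C_{\mathrm{coll}}$. Paths may cross themselves, and homotopies fix endpoints. Let $\mathcal F_{L,\delta}$ be the set of homotopy classes in $C_{\mathrm{free}}$ that contain a $\delta$-clear path from $q_0$ to $q_g$ of length at most $L$. A problem is *bounded* if $C_{\mathrm{free}}$ is bounded.

A *generalized GTMP graph* [1] has layers $\{q_0\},V_1,\dots,V_M,\{q_g\}$ with $|V_m|=N$. A local planner is called on each pair of vertices in adjacent layers, and either fails or returns one collision-free path. A *chain* picks one vertex per layer and concatenates the returned paths. The graph *covers* a family of classes if each class contains a chain.

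## IV. Method

### A. Reduction to Taut Paths

Consider finitely many disjoint closed unit discs that miss $q_0$ and $q_g$. They are *generic* if no line is tangent to three of them and no line through $q_0$ or $q_g$ is tangent to two. A *taut path* is a $C^1$ path from $q_0$ to $q_g$ that avoids the open discs and consists of finitely many segments and arcs of their boundary circles. Segments and arcs are taken maximal, and an arc may wind repeatedly.

**Lemma 1 (Reduction).** *Given $n$ classes in $\mathcal F_{L,\delta}$ and $0<\delta'<\delta$, some generic system of discs has $n$ distinct taut paths of length at most $L/\delta'$.*

*Proof.* Choose $\delta$-clear representatives of length at most $L$, and fix $0<\eta<\delta-\delta'$. Let $X$ be a compact connected polygonal surface that contains them and lies within distance $\eta$ of their union. Fill every hole of $X$ that misses $C_{\mathrm{coll}}$, and choose one point of $C_{\mathrm{coll}}$ in each remaining hole. Call the chosen set $O$. The filled surface lies in $C_{\mathrm{free}}$ and is a deformation retract of $\mathbb R^2\setminus O$. The representatives are therefore pairwise non-homotopic in $\mathbb R^2\setminus O$.

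Points of $O$ are at distance at least $\delta-\eta$ from $X$, and the segment between any two of them meets $X$. Hence the closed $\delta'$-discs about them are disjoint and miss $X$. Perturb $O$ slightly to make the discs generic, and rescale by $1/\delta'$. In each of the $n$ classes take a shortest path avoiding the open discs, which exists by Arzelà–Ascoli. Locally it is a shortest path past at most one disc, so it is taut. ∎

### B. The Interval Code

Identify $\mathbb R^2$ with $\mathbb C$. A unit-speed taut path has heading $\theta$ and curvature $\kappa=\theta'\in\{-1,0,1\}$, positive on left turns. A segment between two arcs is *outer* if both arcs turn the same way. Its length is then the distance between two centers, so it exceeds $2$. Put
$$h=\frac{3\ln2}{\pi},\qquad c=h-\frac1{\sqrt3},\qquad g(s)=\frac c2\,s\Big(1-\frac{5s}4\Big)\quad(0\le s\le0.8),$$
with $g=0$ elsewhere, and let $g_*=\int g=4c/75$.

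The *corrected curvature* $\tilde\kappa$ equals $\kappa$ on arcs. Now take a segment of length $\sigma$ that follows an arc of curvature $\pm1$. At distance $s$ from its start, $\tilde\kappa$ is the *opening pulse* $\pm g(s)$, plus the *closing pulse* $\pm g(\sigma-s)$ if the segment is outer.

Let the first segment of $\gamma$ have length $s_1$. For $t\ge s_1$, let $I_\gamma(t)$ be the open interval with
$$\text{center}\quad h\int_{s_1}^t\tilde\kappa(s)e^{-hs}\,ds\qquad\text{and radius}\quad e^{-ht}.$$
Since $|\tilde\kappa|\le1$, these intervals are nested and shrink as $t$ grows. The *code* of a path of length $\ell$ is $I_\gamma(\ell)$.

## V. Theoretical Analysis

Throughout Secs. V-A and V-B, $\gamma_1$ and $\gamma_2$ are distinct taut paths with the same first segment, whose lengths $\ell_1,\ell_2$ differ by at most $2$. We show that their codes are disjoint.

### A. The Wedge Between Two Paths

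By genericity, paths that leave a circle at the same point traverse the same whole segment. So $\gamma_1$ and $\gamma_2$ first separate on a circle, where one continues and the other leaves. Their corrected curvatures agree until then. Restart the clock at that moment, which changes both codes by the same affine map. After a rigid motion, reflection and relabeling, both paths start at $0$ with heading $0$, with $\gamma_1$ on a left arc and $\gamma_2$ on a segment.

Let $T_1$ be the first time at which $\gamma_1$ begins a right arc or ends. Let $T_2$ be the first time at which $\gamma_2$ begins a left arc or ends. Up to these times, $\theta_1$ is nondecreasing and $\theta_2$ is nonincreasing.

**Lemma 2 (Wedge).** *There are $t_i\in(0,T_i]$ and a unit circle that is tangent to $\gamma_1$ on its right at $t_1$ and to $\gamma_2$ on its left at $t_2$. The angle $2\chi=\theta_1(t_1)-\theta_2(t_2)$ lies in $(0,\pi)$, and $|t_1-t_2|\le\sin2\chi$.*

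*Proof.* Consider the triples $(r,t_1,t_2)\in[0,1]\times[0,T_1]\times[0,T_2]$ with $2\chi\le\pi$ and
$$\gamma_1(t_1)-ire^{i\theta_1(t_1)}=\gamma_2(t_2)+ire^{i\theta_2(t_2)}.\tag{1}$$
They form a compact set. It contains triples with $r>0$, because a small disc fits between the initial arc and its tangent. Take a triple with $r$ maximal. In coordinates where the final headings are $\pm\chi$, equation (1) reads
$$\gamma_1(t_1)-\gamma_2(t_2)=2ir\cos\chi.\tag{2}$$

If $\chi=0$, both paths are horizontal, which contradicts (2). If $\chi=\pi/2$, the endpoints coincide. But they lie on opposite closed sides of the initial tangent line, and at least one lies strictly off it. So $0<\chi<\pi/2$.

All headings now lie in $[-\chi,\chi]$. By (2), the paths are graphs $y_1,y_2$ over a common nontrivial interval, with $y_1'\ge y_2'$. Hence $t_1,t_2>0$ and
$$|t_1-t_2|\le\sin\chi\int(y_1'-y_2')\,dx=r\sin2\chi.$$

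Suppose $r<1$. If $t_1<T_1$ and $t_2<T_2$, the two sides of (1) trace $C^1$ curves that cross at angle $2\chi$ at interior points. The crossing persists when $r$ increases slightly, contradicting maximality. So assume $t_1=T_1$; the case $t_2=T_2$ is symmetric.

If $\gamma_1$ begins a right arc at $t_1$, the circle of radius $r$ is internally tangent to that obstacle. Then $\gamma_2(t_2)$ lies in the open obstacle disc, which is impossible.

If $\gamma_1$ ends at $t_1$, then by (2) the vector $q_g-\gamma_2(t_2)$ has a negative component along $\gamma_2'(t_2)$. In time $\tau\le\pi$, a path of curvature at most $1$ advances at least $\sin\tau\ge0$ along its initial direction. Thus $\ell_2>t_2+\pi\ge\ell_1+\pi-1$, contradicting $|\ell_1-\ell_2|\le2$. Therefore $r=1$. ∎

This circle need not be an obstacle. From now on, replace each $\gamma_i$ after $t_i$ by endless motion around it, with $\tilde\kappa_1=\kappa_1=-1$ and $\tilde\kappa_2=\kappa_2=1$. Keep the original $\tilde\kappa_i$ before $t_i$. Then
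$$D:=\inf I_{\gamma_1}(t_1)-\sup I_{\gamma_2}(t_2)=h\int_0^\infty(\tilde\kappa_1-\tilde\kappa_2)e^{-hs}\,ds.\tag{3}$$
By nesting, the original codes are disjoint if $D\ge0$.

Put $\psi=(\theta_1-\theta_2)/2$ and $T=\chi+(t_1+t_2)/2$. Lemma 2 gives $T\ge\max t_i$. The function $\psi$ is $1$-Lipschitz and starts at $0$. It is nondecreasing until $\min t_i$ and nonincreasing afterwards, and it equals $T-s$ for $s\ge\max t_i$. Hence $0\le\psi(s)\le\min(\chi,T-s)$ on $[0,T]$.

At time $T$ the paths have equal headings on the same circle and opposite orientations, so they are antipodal. Since $|\gamma_1'-\gamma_2'|=2\sin\psi$,
$$\int_0^T\sin\psi\,ds\ge1.\tag{4}$$

### B. Disjointness of the Codes

We need an integral estimate for general wedges and a finer estimate near the hexagonal configuration. Define
$$E(y)=1-e^{-hy},\qquad E_0=\frac{2\pi}3-\frac1h,\qquad\lambda=0.5727,\qquad k(y)=E(y)-\lambda\sin y,$$
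$$K(y)=\int_0^yk=y-\frac{E(y)}h-\lambda(1-\cos y).$$
Here $h\approx0.661907$ and $c\approx0.084557$. Direct evaluation gives
$$E_0<0.58361,\quad0.0045<g_*<0.00451,\quad K(0.4)>0.00336,\quad K(0.8)>0.00519.\tag{5}$$

**Lemma 3 (Integral estimates).**

*(a) If $0\le\phi(s)\le T-s$ on $[0,T]$, then*
$$\frac h4\int_0^T\phi\,e^{h(T-s)}ds-\frac1{4h}\ge\int_0^TE(\phi)\,ds-E_0.$$

*(b) We have $k\ge0$ on $[0,\pi/2]$, and $k(y)/\sin y$ decreases on $(0,0.8]$. Also $k(y)\ge g(2y)$ on $[0,0.4]$.*

*(c) If $w\ge|\psi'|$ on $[0,T]$ and $\int_0^Tw\sin\psi\ge0.92$, then $\int_0^Tw\,k(\psi)\ge2K(0.8)$. If also $w\ge2\psi'$, the bound improves to $3K(0.8)$.*

*Proof.* (a) Put $x=T-s$ and extend $\phi$ by zero for $x>T$. The function $y\mapsto\frac h4ye^{hx}-E(y)$ is convex and stationary at $y=2\pi/3-x$. On $[0,x]$ it is therefore minimized at $\phi_0(x)=\min\{x,(2\pi/3-x)_+\}$. Integrate over $x\ge0$, using
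$$\int\phi_0e^{hx}dx=\frac{(e^{h\pi/3}-1)^2}{h^2}=\frac1{h^2},\qquad\int E(\phi_0)\,dx=E_0.$$

(b) The derivative of $E(y)/\sin y$ is $q(y)e^{-hy}\cos y/\sin^2y$, where $q(y)=h\tan y-e^{hy}+1$. The sign of $q'$ is that of the convex function $-2\ln\cos y-hy$, so $q$ is first negative and then positive. We have $-0.002<q(0.85)<0<q(0.86)$, and $q$ increases between these points. So $E/\sin$ decreases to a minimum in $(0.85,0.86)$, and its slope between $0.85$ and that minimum is at least $-0.002$. Its value at $0.85$ exceeds $0.57273$, so its minimum exceeds $\lambda$. Finally, on $[0,0.4]$,
$$k(y)-g(2y)\ge(h-\lambda-c)y-\tfrac12(h^2-5c)y^2\ge0.0046y-0.008y^2\ge0.$$

(c) Let $n=2$ or $3$, respectively. For $y\le0.8$ we claim that
$$\int_{\{\psi\le y\}}w\sin\psi\,ds\ge n(1-\cos y).$$
If $\psi$ reaches $y$, the ascent contributes at least $(n-1)(1-\cos y)$ and the descent at least $1-\cos y$. Otherwise the integral is at least $0.92>3(1-\cos0.8)$. By (b), the restriction of $k/\sin$ to $(0,0.8]$ is a nonnegative mixture of indicators of intervals $(0,y]$. Integrating the claim against this mixture proves (c). ∎

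**Lemma 4 (Short triangles).** *Suppose $\gamma_1|_{[0,t_1]}$ is an arc of length $A$ followed by a segment of length $\sigma_1$. Suppose $\gamma_2|_{[0,t_2]}$ is a segment, an arc and a segment, of lengths $\sigma_0,B,\sigma_2$. If $A>\sigma_0$, $B>0$ and all $\sigma_j\in[0,0.8]$, then $D\ge0$.*

*Proof.* No closing pulse occurs here, since one begins more than $1.2$ into its segment. Put
$$\Phi(\sigma)=1+e^{-h\sigma}-h\int_0^\sigma g(s)e^{-hs}ds.$$
Evaluating (3) gives
$$D=\Phi(\sigma_0)-e^{-hA}\Phi(\sigma_1)-e^{-h(\sigma_0+B)}\Phi(\sigma_2).$$
Write $\tau_j=\sigma_j/2\le0.4$, define $\Lambda$ by $\Phi(2\tau)=2e^{h(\Lambda(\tau)-\tau)}$, and let $\Lambda_j=\Lambda(\tau_j)$. Then $D\ge0$ is equivalent to $\frac12(e^{-hX}+e^{-hY})\le1$, where
$$X=A+\tau_1-\tau_0+\Lambda_0-\Lambda_1-\tfrac\pi3,\qquad Y=B+\tau_0+\tau_2+\Lambda_0-\Lambda_2-\tfrac\pi3.$$
Since $\cosh x\le e^{x^2/2}$, it suffices to prove
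$$X+Y\ge\tfrac h4(X-Y)^2.\tag{6}$$

*Estimate of $\Lambda$.* We have
$$e^{h\Lambda(\tau)}=\cosh h\tau-hZ,\qquad Z=c\int_0^\tau y(1-\tfrac52y)e^{h(\tau-2y)}dy.$$
Using $1+v\le e^v\le1+v+v^2$ for $|v|\le1$,
$$0\le Z-c\Big(\frac{\tau^2}2-\frac{5+h}6\tau^3+\frac{5h}{12}\tau^4\Big)\le\frac{ch^2}6\tau^4.$$
Also $0\le(\cosh h\tau-1)/h-h\tau^2/2\le0.013\tau^4$. So $x=(e^{h\Lambda}-1)/h$ satisfies
$$0.079\tau^3-0.03\tau^4\le x-\frac{\tau^2}{2\sqrt3}\le0.08\tau^3.$$
In particular $0\le x\le0.321\tau^2$. Since $x-hx^2/2\le\Lambda\le x$, we obtain
$$\Lambda_j=\frac{\tau_j^2}{2\sqrt3}+r_j,\qquad0.05\tau_j^3\le r_j\le0.08\tau_j^3.$$
Let $\varphi_j=\arctan\tau_j$, $G_j=\tau_j-\varphi_j$ and $d_j=G_j-r_j$. Then $0.3\tau_j^3\le G_j\le\tau_j^3/3$, so $0.22\tau_j^3\le d_j\le0.29\tau_j^3$.

*The triangle of centers.* Let $z_1$ and $z_2$ be the centers of the two arcs, and let $z$ be the center of the circle from Lemma 2. With $R_j=\sqrt{1+\tau_j^2}$,
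$$z_2-z_1=2R_0e^{i(\varphi_0-\pi/2)},\quad z-z_1=2R_1e^{i(A+\varphi_1-\pi/2)},\quad z-z_2=2R_2e^{i(\pi/2-B-\varphi_2)}.$$
The side lengths show that this triangle is acute. Modulo $2\pi$, its oriented angles at $z_1$ and $z_2$ are
$$\alpha=A+\varphi_1-\varphi_0,\qquad\beta=B+\varphi_0+\varphi_2.$$
Both numbers are positive, and their sum $2\chi+\varphi_1+\varphi_2$ is less than $2\pi$. They are therefore the interior angles.

Let $\omega=\pi-\alpha-\beta$ and $U=\tau_1^2+\tau_2^2$. The law of cosines and $2R_1R_2\le2+U$ give
$$\cos\omega\ge\frac{1+U-\tau_0^2}{2+U}\ge\frac12-\frac12\Big(\tau_0^2-\frac U2+\frac{U^2}4\Big).$$
Concavity of $\arccos$ on $[0,1]$ yields $\omega\le\frac\pi3+\frac1{\sqrt3}(\tau_0^2-\frac U2+\frac{U^2}4)$. Therefore
$$X+Y=\frac\pi3-\omega+\frac{2\tau_0^2-U}{2\sqrt3}+d_1+d_2+2r_0\ \ge\ 0.22(\tau_1^3+\tau_2^3)+0.1\tau_0^3-\frac{U^2}{4\sqrt3}.\tag{7}$$

Let $a\ge a'$ be the numbers $\tau_1,\tau_2$ in decreasing order. The identity $\sin(\alpha-\beta)=(R_2^2-R_1^2)\sin\omega/R_0^2$ gives $|\alpha-\beta|\le1.005a^2$. Hence
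$$|X-Y|=\Big|\alpha-\beta+\frac{\tau_2^2-\tau_1^2}{2\sqrt3}+d_1-d_2-2G_0\Big|\le1.41a^2+\tfrac23\tau_0^3.$$
Using $\tau_j\le0.4$ and $U^2\le1.4a^4+3.5a'^4$, we get
$$\tfrac h4(X-Y)^2\le0.132a^3+0.055\tau_0^3,\qquad\frac{U^2}{4\sqrt3}\le0.081a^3+0.203a'^3.$$
These bounds and (7) prove (6). ∎

**Proposition 1 (Disjoint codes).** *Distinct taut paths with the same first segment, whose lengths differ by at most $2$, have disjoint codes.*

*Proof.* We show $D\ge0$. Put $b=(\tilde\kappa_1-\kappa_1)-(\tilde\kappa_2-\kappa_2)$. Pulses on the segment along which $\gamma_2$ departs contribute negatively to $b$. All other pulses contribute positively. Integrating (3) by parts gives
$$J:=\frac{e^{hT}D}{8h}=\frac h4\int_0^T\psi\,e^{h(T-s)}ds-\frac1{4h}+\frac18\int_0^Tb\,e^{h(T-s)}ds.$$

Let $A$ be the length of the initial arc of $\gamma_1|_{[0,t_1]}$, and let $\sigma_0$ be the length of the initial segment of $\gamma_2|_{[0,t_2]}$. Put $p=\min(\sigma_0,0.8)$. We first note that $t_1\ge p$. Otherwise $\max\psi<0.4$ and $t_2<1.8$, so $T=t_2+\psi(t_2)<2.2$, which contradicts (4).

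A second arc of $\gamma_1$ before $t_1$ can begin only after time $2$, and a closing pulse only after time $1.2$. So on $[0,p]$,
$$2\psi(s)=\min(s,A),\qquad b(s)=g(s-A)-g(s).$$
Let $b_0=\max(-b,0)$ on $[0,p]$ and $b_0=0$ elsewhere, and put $b_1=b+b_0$. Since $g$ is concave on $[0,0.8]$, it is subadditive there. Thus
$$b_0(s)\le\min\{g(s),\,g(2\psi(s))\}\qquad(0\le s\le p).\tag{8}$$
Moreover $b_1\ge0$, except possibly on a closing pulse of the departing segment of $\gamma_2$.

Apply Lemma 3(a) to $\phi=\psi-b_0/(2h)$, which is nonnegative because $g(2y)\le cy$. Using $E'\le h$ and (4),
$$J\ge\lambda-E_0+\int_0^Tk(\psi)-\frac12\int_0^pb_0+\frac18\int_0^Tb_1e^{h(T-s)}ds.\tag{9}$$

*Case 1: $\psi'\le1/2$ throughout.* Lemma 3(c) with $w=1$ gives $\int k(\psi)\ge3K(0.8)$, and (8) gives $\int b_0\le g_*$.

If a negative closing pulse occurs, the departing segment is outer, so $\gamma_2$ is straight on $[0,t_2]$. The height of $\gamma_1(t_1)$ above that line is $1+\cos2\chi$. It also equals $\int_0^{t_1}\sin\theta_1$, which is at least $\int_0^{t_1}\theta_1'\sin\theta_1=1-\cos2\chi$. Hence $\chi\le\pi/4$. On the pulse, $s\ge t_2-0.8$, so
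$$T-s\le0.8+\chi+\tfrac12<\tfrac{2\pi}3$$
and $e^{h(T-s)}<4$. The last term of (9) is therefore at least $-g_*/2$, whether or not such a pulse occurs. By (5),
$$J\ge\lambda-E_0+3K(0.8)-g_*>0.$$

*Case 2: $\psi'=1$ somewhere.* At such a time $\gamma_1$ is on a left arc and $\gamma_2$ is on a right arc. The departing segment is then not outer, so $b_1\ge0$.

Take $w=1/2$ on $[0,p]$ and $w=1$ elsewhere. Then $w\ge|\psi'|$, and $\int w\sin\psi\ge1-\frac12\int_0^{0.8}\frac s2\,ds=0.92$. Lemma 3(c), (5) and (9) give
$$J\ge-0.00053+\frac12\int_0^p\big(k(\psi)-b_0\big)+\frac18\int_0^Tb_1.\tag{10}$$
Both integrands are nonnegative, the first by (8) and Lemma 3(b). Since $g_*/8>0.00056$, we are done if a complete pulse occurs after time $p$.

If either $\gamma_i|_{[0,t_i]}$ has two arcs, the closing pulse of the outer segment between them is such a pulse. Otherwise the paths have the shape described in Lemma 4, with no bound yet on the $\sigma_j$. Their arcs overlap in time, so $A>\sigma_0$ and $B>0$. Three possibilities remain.

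- If $\sigma_1\ge0.8$ or $\sigma_2\ge0.8$, that segment has a complete opening pulse after time $p$.
- If $\sigma_0\ge0.8$, then $\psi=s/2$ and $b_0=g$ on $[0,0.8]$. The middle term of (10) equals $K(0.4)-g_*/2>0.0011$.
- If all $\sigma_j<0.8$, Lemma 4 applies. ∎

### C. The Number of Clear Classes

Recall that $H=3L/(\pi\delta)$, so $2^H=e^{hL/\delta}=8^{L/(\pi\delta)}$.

**Theorem 1 (Upper bound).** *For every open $C_{\mathrm{free}}\subseteq\mathbb R^2$, all endpoints, and all $\delta>0$ and $L\ge0$,*
$$|\mathcal F_{L,\delta}|\le48\cdot2^H.$$

*Proof.* We count the taut paths of length at most $t$ in a generic system. At most one has no arc. For the others, fix the first segment, of length $s_1$. All codes then lie in an interval of radius $e^{-hs_1}$. Paths with lengths in $(t-2j-2,\,t-2j]$ have disjoint codes by Prop. 1, each of radius at least $e^{-h(t-2j)}$. Summing over $j\ge0$ gives at most $e^{h(t-s_1)}/(1-e^{-2h})$ paths.

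Each disc accounts for at most two first segments, and these satisfy $s_1\ge|x-q_0|-2$ for every point $x$ of the disc. The discs are disjoint, so
$$\sum_{\text{first segments}}e^{-hs_1}\le\frac2\pi\int_{\mathbb R^2}e^{-h(|x|-2)}dx=\frac{4e^{2h}}{h^2}.$$
Since $4e^{2h}/(h^2(1-e^{-2h}))<47$, there are at most $48e^{ht}$ taut paths. Apply Lemma 1 with $t=L/\delta'$, and let $\delta'\uparrow\delta$. ∎

For the matching example, let $C_{\mathrm{coll}}$ be the triangular lattice of spacing $2\delta$. The $\delta$-discs about its points form the hexagonal packing. Call their points of tangency *gates*.

**Theorem 2 (The hexagonal packing).** *For this obstacle set:*

*(a) For each $H\ge1$, some pair of gates $q_0,q_g$ has $|\mathcal F_{L,\delta}|\ge c_02^H/H^2$, where $c_0>0$ is an absolute constant.*

*(b) Let $q_0=q_g$ be a gate and let $\varepsilon>0$. Then $|\mathcal F_{L,\delta}|\ge2^{(1-\varepsilon)H}$ for all large $L$, even if the free space is restricted to a sufficiently large fixed disc.*

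*Proof.* A path that enters a lattice triangle through a gate can leave through either of the other two. In each case it can follow a $\delta$-clear arc of length $\pi\delta/3$. From a fixed directed gate, the words in $\{\mathsf L,\mathsf R\}^n$ thus give $2^n$ paths. They correspond to distinct non-backtracking walks in the dual honeycomb graph, which is a deformation retract of the free space. So any two with the same endpoints are non-homotopic.

These paths end at $O(n^2)$ directed gates. Hence a set $W$ of $\Omega(2^n/n^2)$ of them end at the same directed gate. Taking $n=\lfloor H\rfloor$ proves (a).

For (b), fix a large $n$. The word $\mathsf{LR}^5\mathsf L$ takes a directed gate to its reverse. Follow a path of $W$, this word, the reverse of a path of $W$, and this word again. This gives $|W|^2$ distinct words of length $2n+14$ that return to the initial directed gate. Concatenating $j$ of them gives $|W|^{2j}$ classes, whose representatives stay in a disc independent of $j$. Finally, $2\log_2|W|/(2n+14)\to1$ as $n\to\infty$. ∎

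### D. The Optimal Number of Layers

**Theorem 3 (Layers).** *Fix $\delta>0$ and $0<\varepsilon<1$.*

*(a) There is a bounded planar problem such that, for all large $L$, every generalized GTMP graph covering $\mathcal F_{L,\delta}$ satisfies*
$$M\log_2N\ge(1-\varepsilon)H.$$
*This holds for every sampler and local planner. Covering the family by restarts takes at least $2^{(1-\varepsilon)H}/N^M$ graphs.*

*(b) For every bounded planar problem and every sufficiently large $N$, there is a deterministic local planner with the following property. For every $L>0$, a graph with independent uniform samples and*
$$M=\lceil(1+\varepsilon)H/\log_2N\rceil$$
*layers covers $\mathcal F_{L,\delta}$ with probability at least $1-M\exp(-N^{\varepsilon/4})$.*

*Proof.* (a) A graph has at most $N^M$ chains. Apply Thm. 2(b).

(b) We may assume that $q_0$ and $q_g$ are $\delta$-clear. Choose $\eta\in(0,\delta)$ with $\delta/((\delta-\eta)(1+\varepsilon))\le1-\varepsilon/3$. Let $P$ be a finite set of $\delta$-clear points that contains $q_0,q_g$ and comes within $\eta$ of every $\delta$-clear point. Put
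$$\ell=\frac{\pi\delta\log_2N}{3(1+\varepsilon)}.$$
For each $p,p'\in P$, list one $(\delta-\eta)$-clear path from $p$ to $p'$ of length at most $\ell+2\eta$ from every class that has one. By Thm. 1, every list has at most $S=O(N^{1-\varepsilon/3})$ entries. Surround the points of $P$ by disjoint discs of a fixed radius at most $\eta$. Split each disc, minus its center, into $S$ equal sectors.

Suppose $x$ lies in the disc of $p$, and $y$ lies in sector $j$ of the disc of $p'$. The planner returns $[x,p]$, followed by the $j$th listed path from $p$ to $p'$, followed by $[p',y]$, provided that entry exists. It also joins each point in the disc of $q_g$ straight to $q_g$. All other calls fail. Returned paths have length at most $\ell+4\eta$, so they respect that length limit in the sense of [1].

Some sector is empty in some layer with probability at most $M|P|S\,e^{-\Omega(N/S)}$. For large $N$, this is at most $M\exp(-N^{\varepsilon/4})$. Suppose no sector is empty, and let $f$ be a $\delta$-clear path of length at most $L$. Since $M=\lceil L/\ell\rceil$, we can cut $f$ into $M$ pieces of length at most $\ell$.

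Join the cut points to points $p_0=q_0,\,p_1,\dots,p_M=q_g$ of $P$ by segments of length at most $\eta$. The $m$th extended piece is homotopic to some entry $j_m$ of the list for $(p_{m-1},p_m)$. In layer $m$, choose a sample from sector $j_m$ of the disc of $p_m$. The connecting segments cancel in pairs, so the resulting chain is homotopic to $f$. ∎

The planner in (b) enumerates local classes. It shows that (a) is sharp, and we make no claim about its practicality.

## VI. Conclusion

In the plane, the number of homotopy classes with clearance $\delta$ and length at most $L$ is at most $48\cdot8^{L/(\pi\delta)}$, and the hexagonal packing attains the exponential rate (Thms. 1 and 2). This fixes, up to a polynomial factor, the worst-case size of an archive holding these classes. It also fixes the best possible trade-off between depth and width in a layered graph at $M\log_2N\approx3L/(\pi\delta)$ (Thm. 3). A local planner of unlimited reach can solve a feasibility query in one call, but worst-case coverage still requires this many layers.

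Two questions remain open here: the exact polynomial factor between Thms. 1 and 2, and the optimal growth rate in dimension three and above, where paths have no left-to-right order.
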